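# Column Normalization of Heavy-Tailed Networks and the Tail Exponent 24/11

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized principal component clustering (NPCC), proposed by Qing and Wang (2020), rescales each column of a symmetric matrix to unit length before taking eigenvectors. We ask how heavy-tailed the edge weights can be before this step stops controlling the noise. For a symmetric matrix with i.i.d. centered entries $\xi$ of finite positive variance, the spectral radius after normalization tends to 2 in probability if and only if $t^{24/11}\mathbb P(|\xi|>t)\to0$. Without normalization the exponent is 4. For regularly varying tails with index $\alpha>2$ not of the form $2+2/k$, the limit is an explicit step function of $\alpha$. For every nondegenerate symmetric law the radius is at most $(1+o(1))(\log n/\log\log n)^{1/4}$, with equality for regularly varying tails of index $0<\alpha<2$. For weighted blockmodels with asymptotically equal degrees and the above step-function tails, we find the limits of the leading NPCC eigenvalues. When the noise exceeds the bulk edge, we also find a discontinuous threshold for the eigenvectors. Finally, for degree-corrected models with comparable degrees and community sizes and bounded $2+\delta$ moments, NPCC is consistent, uniformly in its regularizer, whenever the signal-to-noise ratio diverges.

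**Keywords:** column normalization; community detection; heavy tails; spectral radius; weighted networks.

## 1 Introduction

Spectral methods for the degree-corrected stochastic blockmodel (DCSBM) of Karrer and Newman (2011) differ mainly in how they normalize. SCORE (Jin, 2015) takes ratios of eigenvectors. Regularized spectral clustering (RSC; Qin and Rohe, 2013) divides the adjacency matrix by regularized degrees. Qing and Wang (2020) proposed principal component clustering (PCC), which uses the adjacency matrix, and NPCC, which divides each column of the regularized Laplacian by its Euclidean norm. They analyzed NPCC at the population level, and left its error rate and its extension to weighted networks open.

In an unweighted network the norm of an adjacency column is just the square root of a degree. In a weighted network with $n$ nodes it carries new information: a weight of order $\sqrt n$ changes the norm of a column by a constant factor and hardly changes the degree. So NPCC has a protection against large weights that RSC lacks. We determine how far this protection goes.

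The unnormalized case is classical. The norm of a standardized Wigner matrix tends to 2 in probability exactly when $t^4\mathbb P(|\xi|>t)\to0$ (Bai and Yin, 1988). For heavier tails, single entries create the extreme eigenvalues (Soshnikov, 2004; Auffinger et al., 2009). Diaconu (2023) and Han (2024) treated tail index 4, where one large entry interacts with the bulk.

Normalization has been studied for arrays without symmetry. Heiny and Mikosch (2018) considered the extreme eigenvalues of sample correlation matrices. Heiny and Louvaris (2026) showed that a self-normalized square matrix with independent, symmetrically distributed entries has spectral radius tending to 1 for every tail index. The closest work is Li et al. (2026). For sample correlation matrices they found a staircase of transitions, caused by stars of large entries and governed by the exponents $2+2/k$. That mechanism and that family of exponents appear first in their paper. Their results concern singular values of a rectangular array, and do not give the eigenvalues of a column-normalized symmetric matrix.

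In our problem each large entry is normalized at both endpoints, and its coupling to the bulk decides the answer. An isolated star with $k$ equal weights has normalized spectral radius $k^{1/4}$, which first exceeds 2 at $k=17$. With the bulk present, eleven edges suffice, and no weighted tree with ten edges does. This gives $2+2/11=24/11$.

This paper makes three contributions. The first is the description of the noise in Theorem 3, including a sharp bound that holds for all symmetric laws without moments. The second is Theorem 4, which adds community structure and locates the transition of the NPCC eigenvectors when degrees are asymptotically equal. The third is Theorem 5, an error bound for NPCC when degrees and community sizes are comparable. It also covers unweighted networks with degrees much larger than $\log n$.

Section 2 sets up the problem. Section 3 studies the noise, Section 4 studies NPCC, and Section 5 discusses what remains open. All proofs are in the Appendix.

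## 2 Problem Formulation and Review of NPCC

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $n_+(\cdot)$ for the number of positive eigenvalues. Leading eigenvalues are those of largest magnitude. Limits of random quantities are in probability, and "whp" means with probability tending to one. Positive constants $c,C$ do not depend on $n$. We say that $\xi$ has *tail index* $\alpha$ if $\mathbb P(|\xi|>t)$ is regularly varying with index $-\alpha$.

### 2.1 The weighted DCSBM

The weight matrix is
$$A=\Omega-\operatorname{diag}(\Omega)+W,\qquad \Omega=\Theta ZPZ'\Theta .$$
Here $Z$ is the $n\times K$ membership matrix, $\Theta=\operatorname{diag}(\theta_i)$, and $P$ is symmetric and nonsingular. These may depend on $n$, but $K$ is fixed and each community has at least $cn$ nodes. The noise $W$ is symmetric, with zero diagonal and independent entries above it.

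### 2.2 The algorithm of NPCC

For a matrix $M$, let $N^M$ be $M$ with each column scaled to unit length. In all our settings, whp no column vanishes. Put $d_i=\sum_jA_{ij}$, $D_\tau=\operatorname{diag}(d_i+\tau)$ and $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$. Let $N=N^{L_\tau}$. We allow any $\tau\in[0,\infty]$, possibly depending on $A$, where $\tau=\infty$ means $N=N^A$.

NPCC takes the leading eigenvalues $\check\lambda_1,\dots,\check\lambda_K$ of $N$ and unit right eigenvectors $v_1,\dots,v_K$. It normalizes the rows of $\check X=[\check\lambda_1v_1,\dots,\check\lambda_Kv_K]$ and applies k-means to them.

Let $Y=A/\sqrt n$, with columns $Y_j$. Let $H=\operatorname{diag}(h_i)$, where $h_i\propto(d_i+\tau)^{-1/2}$ and $\max_i h_i=1$; take $H=I$ if $\tau=\infty$. With $\Delta=\operatorname{diag}(\|HY_j\|/h_j)$ we have
$$N=HY\Delta^{-1}H^{-1},\qquad\text{which is similar to}\qquad S=\Delta^{-1/2}Y\Delta^{-1/2}.\tag{2.1}$$
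The right eigenvectors of $N$ are the vectors $H\Delta y$ with $Yy=\lambda\Delta y$. For repeated eigenvalues we choose them from an orthogonal eigenbasis of $S$. By Sylvester's law of inertia, $N$ has exactly $n_+(Y-\lambda\Delta)$ eigenvalues above $\lambda$.

## 3 The Column-Normalized Noise Matrix

### 3.1 Analysis of weighted trees

Fix $\sigma\in(0,1]$. For $\lambda\ge2\sigma$, let $b(\lambda)\ge\sigma$ solve $\lambda=b+\sigma^2/b$, and put
$$\phi_\lambda(x)=\lambda\sqrt{1+x}-\sigma^2/b(\lambda),\qquad x\ge0.$$
This function is positive, increasing and concave in $x$. For $\eta>0$,
$$\phi_{\lambda+\eta}(x)\ge\phi_\lambda(x)+\eta\sqrt{1+x}.\tag{3.1}$$

For a weighted forest with adjacency matrix $T$, let $R$ be diagonal with entries $R_i=\sum_jT_{ij}^2$. We will see that a forest of large entries creates an eigenvalue above $\lambda$ essentially when $T\preceq\phi_\lambda(R)$ fails. The first lemma shows that stars are the worst case.

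**Lemma 1.** *Let $\phi:[0,\infty)\to(0,\infty)$ be concave and $k\ge1$. Then $T\preceq\phi(R)$ for all weighted forests whose components have at most $k$ edges if and only if $kx\le\phi(kx)\phi(x)$ for all $x\ge0$.*

Accordingly, define
$$\rho_k(\sigma)=\min\{\lambda\ge2\sigma:\ kx\le\phi_\lambda(kx)\phi_\lambda(x)\ \text{for all }x\ge0\}.$$
Thus $\rho_0=2\sigma$, and $\rho_k$ is nondecreasing in $k$. Let $k_*(\sigma)$ be the least $k$ with $\rho_k>2\sigma$.

**Lemma 2.** *We have $k^{1/4}\le\rho_k\le\max\{2\sigma,(\sqrt k+\sigma^2)^{1/2}\}$. Moreover $k_*(\sigma)\le11$ for all $\sigma$, and $k_*(1)=11$.*

### 3.2 The spectral radius

**Theorem 3.** *Let the entries of $W$ above the diagonal be i.i.d. copies of $\xi$, whose law is fixed and is not the point mass at zero.*

*(a) Suppose $\mathbb E\xi=0$ and $\mathbb E\xi^2<\infty$. Then $\rho(N^W)\to2$ if and only if*
$$t^{24/11}\,\mathbb P(|\xi|>t)\to0\qquad(t\to\infty).$$

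*(b) Suppose $\mathbb E\xi=0$ and $\xi$ has tail index $\alpha\in(2+\frac2{k+1},\,2+\frac2k)$ for some $k\ge1$. Then $\rho(N^W)\to\rho_k(1)$.*

*(c) Suppose $\xi$ and $-\xi$ have the same law. Then whp*
$$\rho(N^W)\le(1+o(1))\Big(\frac{\log n}{\log\log n}\Big)^{1/4}.$$
*If also $\xi$ has tail index $\alpha\in(0,2)$, then $\rho(N^W)\,(\log\log n/\log n)^{1/4}\to1$.*

The limit in (b) diverges as $\alpha\downarrow2$. Part (c) shows that the largest growth possible for a symmetric law is attained at every index below 2, with a constant that does not depend on the index.

## 4 NPCC for Weighted Networks

### 4.1 Spectral analysis of $N^{L_\tau}$

We first obtain exact limits under the following assumptions.

(A1) The $W_{ij}$ are i.i.d. copies of a fixed $\xi$ with mean zero, variance $\sigma^2\in(0,1]$, and $\mathbb E|\xi|^{2+\delta}<\infty$ for some $\delta>0$.

(A2) $\Theta=I$, and all entries of $P$ converge to $\mu=\sqrt{1-\sigma^2}$. If $\mu=0$, then $\tau=\infty$. The nonzero eigenvalues of $\Omega/\sqrt n$, ordered by decreasing magnitude, converge to $\beta_1,\dots,\beta_K\in[-\infty,\infty]\setminus\{0\}$.

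The relation $\mu^2+\sigma^2=1$ only fixes the unit of weight. We allow $K=0$, meaning $\Omega=0$ and $\sigma=1$. Write $\Omega/\sqrt n=F\Sigma F'$, where $\Sigma$ is diagonal and $F=[f_1,\dots,f_K]$ has orthonormal columns. These span the community indicators, so their entries are $O(n^{-1/2})$.

**Theorem 4.** *Assume (A1) and (A2).*

*(a) Let $K_0=\#\{l:|\beta_l|>\sigma\}$. Then $|\check\lambda_{K_0+1}|\to2\sigma$ if and only if $t^{2+2/k_*(\sigma)}\mathbb P(|\xi|>t)\to0$.*

*(b) Suppose $\xi$ has tail index $\alpha\in(2+\frac2{k+1},\,2+\frac2k)$ with $k\ge1$. Put $b_k=b(\rho_k)$ and $K_1=\#\{l:|\beta_l|>b_k\}$. For each fixed $l$,*
$$|\check\lambda_l|\to\begin{cases}|\beta_l|+\sigma^2/|\beta_l|,&l\le K_1,\\ \rho_k,&l>K_1.\end{cases}$$

*(c) In (b), suppose also that $k\ge k_*(\sigma)$ and that no $|\beta_j|$ equals $b_k$. Then*
$$\|F'v_l\|^2\to\begin{cases}1-\sigma^2/\beta_l^2,&l\le K_1,\\ 0,&l>K_1.\end{cases}$$

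The formulas for $l\le K_1$ are the usual ones for deformed Wigner matrices (Capitaine et al., 2009; Benaych-Georges and Nadakuditi, 2011). The threshold is different. In (c) we have $b_k>\sigma$, so the overlap jumps from $0$ to $1-\sigma^2/b_k^2$. None of the limits depends on $\tau$.

### 4.2 Bound on the Hamming error rate

We now allow degree correction. Assume $c\le\theta_i\le C$ and $c\le P_{ab}\le C$, and consider two cases.

(B1) The $W_{ij}$ are centered and $\mathbb E|W_{ij}|^{2+\delta}\le C$. Put $s_n=|\lambda_K(\Omega)|/\sqrt n$.

(B2) Instead, the $A_{ij}$ for $i<j$ are independent Bernoulli$(p_n\Omega_{ij})$, with $np_n/\log n\to\infty$. Put $s_n=|\lambda_K(\Omega)|\sqrt{p_n/n}$.

**Theorem 5.** *In either case, suppose $s_n\to\infty$ and k-means is solved within a constant factor of its optimal cost. Then whp, simultaneously for all $\tau\in[0,\infty]$, NPCC mislabels a fraction at most $C/s_n^2$ of the nodes, up to a permutation of the labels.*

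The next proposition shows what the column normalization gains.

**Proposition 6.** *Assume (A1) and (A2) with $\mu>0$ and $K\ge2$. Let $\xi$ have tail index $\alpha\in(2,4)$, and suppose $|\lambda_2(\Omega)|\le n^{2/\alpha-\varepsilon}$ for some $\varepsilon>0$. For each fixed $l\ge2$, the $l$-th leading unit eigenvector $u_l$ of $A$, or of $L_\tau$, satisfies $\|F'u_l\|\to0$.*

Thus, for signals between $\sqrt n$ and $n^{2/\alpha-\varepsilon}$, NPCC is consistent while the nontrivial eigenvectors used by PCC and RSC are asymptotically orthogonal to the communities.

## 5 Discussion

Column normalization stops a single large weight from producing a diverging eigenvalue. Its remaining weakness is a node incident to several large weights, and Lemma 1 reduces this weakness to a one-variable inequality.

The results are asymptotic. Numerically $\rho_{11}(1)\approx2.005$, so the first step would be hard to see in a simulation. We do not give the limit in Theorem 3(b) at the critical indices $2+2/k$, the growth rate at $\alpha=2$, or a bound for asymmetric laws of infinite variance. The exact limits in Theorem 4 require $\Theta=I$. Theorem 4(c) and Proposition 6 concern eigenvector overlaps, and do not by themselves show that k-means fails after row normalization.

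## Appendix: Proofs

For matrices, $o(1)$ refers to the spectral norm. We use two standard results throughout.

**(F1)** Let $M$ be symmetric of order at most $n$, with independent centered entries bounded by $a$ and $\max_i\sum_j\mathbb EM_{ij}^2\le s^2$. Then $\mathbb P(\|M\|>4s+t)\le ne^{-ct^2/a^2}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

**(F2)** Let $M$ be a Wigner matrix with zero diagonal and entries distributed as $\zeta/\sqrt n$, where $\zeta$ is fixed, bounded and centered with variance $\sigma^2$. For a function $\psi$, let $\bar\psi$ be its integral against the semicircle law on $[-2\sigma,2\sigma]$. Then $\|M\|\to2\sigma$. For polynomial $\psi$ and deterministic bounded vectors $x,x_1$, we have $n^{-1}\operatorname{tr}\psi(M)\to\bar\psi$ and $x'\psi(M)x_1-\bar\psi\,x'x_1\to0$ (Bai and Yin, 1988; Bloemendal et al., 2014).

### A.1 Proofs of Lemmas 1 and 2

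*Proof of Lemma 1.* For a star with $k$ edges of weight $\sqrt x$, a Schur complement shows that $T\preceq\phi(R)$ is equivalent to $kx\le\phi(kx)\phi(x)$. This proves necessity.

For sufficiency we use a version of Zykov symmetrization. Suppose a tree with at most $k$ edges and a vector $y$ satisfy
$$Q=y'Ty-\sum_i\phi(R_i)y_i^2>0.$$
By adding leaves with weight zero and $y$-value zero, we may assume there are exactly $k$ edges. If $k=1$ the tree is a star, so let $k\ge2$.

Call two leaves twins if they have the same neighbor, edge weight and $y$-value. Suppose there are two twin classes, of sizes $n_1$ and $n_2$, and change their sizes to $n_1+u$ and $n_2-u$. Then $Q$ is an affine function of $u$ minus terms $y_p^2\phi(\text{affine in }u)$ from the neighbors $p$. So $Q$ is convex on $[-n_1,n_2]$, and it is positive at one endpoint.

Move to that endpoint. We still have a tree with $k$ edges, and one class has disappeared. Its neighbor may have become a leaf, which removes one non-leaf and adds at most one class. Hence the number of non-leaves plus the number of classes strictly decreases. The process ends with one class, that is, with a star of equal weights and $Q>0$. This contradicts the assumed inequality. ∎

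*Proof of Lemma 2.* Letting $x\to\infty$ in the definition gives $\rho_k^2\ge\sqrt k$. Since $\sigma^2/b\le\sigma$, Cauchy–Schwarz gives $\phi_\lambda(x)\ge\sqrt{(\lambda^2-\sigma^2)x}$. This yields the upper bound.

Next, $\phi_{2\sigma}(x)=\sigma(2\sqrt{1+x}-1)$. For $k=11$ and $x=3$,
$$\phi_{2\sigma}(33)\,\phi_{2\sigma}(3)\le3(2\sqrt{34}-1)<33,$$
so $k_*\le11$.

For $\sigma=1$ and $k=10$, put $u=\sqrt{1+x}=1+v$ with $v\ge0$. The required inequality is $2(2u-1)\sqrt{10u^2-9}\ge10u^2+2u-11$. The difference of the squares of the two sides is
$$60v^4+40v^3-128v^2+52v+3=\tfrac13\big[20v(v+2)(3v-2)^2+16v^2-4v+9\big]>0 .$$
Hence $\rho_{10}(1)=2$. ∎

### A.2 Separating the large entries

Put $\gamma=\delta/(8+4\delta)$, and call a pair *heavy* if $|W_{ij}|>n^{1/2-\gamma}$. Let $T$ be the heavy part of $W/\sqrt n$, and define $B$ by
$$Y=\Omega/\sqrt n+T+B.$$
Let $\mathcal I$ be the set of nodes in heavy pairs, and $\mathcal J$ its complement.

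**Lemma 7.** *Assume (A1)–(A2), or (B1). Whp the heavy pairs form a forest whose components have at most $k_0=\lceil4/\delta\rceil$ edges, and $|\mathcal I|=o(n)$. Uniformly in $\tau$, whp*
$$h_j\ge c,\qquad \Delta_{jj}\asymp\sqrt{1+R_j},\qquad\|B\|\le C,\qquad\|(T+B)\Delta^{-1}\|\le C.$$
*Under (A1)–(A2), $H=I+o(1)$ and $\Delta_{jj}=(1+o(1))\sqrt{1+R_j}$ uniformly in $j$.*

*Proof.* A pair is heavy with probability at most $Cn^{-1-\delta/4}$. First-moment bounds for edges, cycles and trees with $k_0+1$ edges give the first sentence.

The truncated entries of $W$ have means $O(n^{-1/2-\gamma})$, so $\|\mathbb EB\|\to0$. The entries of $B$ are $O(n^{-\gamma})$, so (F1) bounds $\|B\|$.

By Rosenthal's inequality, $\mathbb P(|\sum_iW_{ij}|>\eta n)\le C_\eta n^{-1-\delta/2}$. Thus $d_j=\sum_i\Omega_{ij}+o(n)$ uniformly, which gives the claims on $H$.

The squared entries of $Y_j-T_j$ are independent and $O(n^{-2\gamma})$. Bernstein's inequality gives $\|Y_j-T_j\|^2=n^{-1}\sum_i\mathbb EA_{ij}^2+o(1)$ uniformly. Also $\langle Y_j-T_j,T_j\rangle=O(\sqrt{R_j/n})$. These estimates give the claims on $\Delta$.

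Finally, $T\Delta^{-1}$ has bounded entries, with at most $k_0$ nonzero ones in each row and column. ∎

**Lemma 8.** *Assume (A1)–(A2). Then $\|B\|\le2\sigma+o(1)$, $\|B_{\mathcal{II}}\|\to0$ and $\|F_{\mathcal I}\|\to0$. For continuous $\psi$ and $\Psi=\psi(B_{\mathcal{JJ}})$,*
$$n^{-1}\operatorname{tr}\Psi\to\bar\psi,\qquad F_{\mathcal J}'\Psi F_{\mathcal J}\to\bar\psi I,\qquad B_{\mathcal{IJ}}\Psi B_{\mathcal{JI}}=\sigma^2\bar\psi I+o(1),\qquad B_{\mathcal{IJ}}\Psi F_{\mathcal J}=o(1).$$

*Proof.* The claim on $F_{\mathcal I}$ follows from $|\mathcal I|=o(n)$. For the rest we resample, as in Han (2024).

Fix a large $M$. Replace each $W_{ij}$ with $|W_{ij}|>M$ by an independent draw from the law of $\xi$ given $|\xi|\le M$. Center the resulting entries and scale them to variance $\sigma^2/n$. This gives a matrix $\tilde B$ as in (F2), which is independent of $T$ for large $n$.

The off-diagonal entries of $B-\tilde B$ are independent and $O(n^{-\gamma})$. Their variances are at most $(\varepsilon_M+o(1))/n$, where $\varepsilon_M\to0$ as $M\to\infty$. By (F1), $\|B-\tilde B\|\le4\sqrt{\varepsilon_M}+o(1)$. It therefore suffices to prove the claims for $\tilde B$ and polynomial $\psi$.

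Condition on $T$. Then (F1) gives $\|\tilde B_{\mathcal{II}}\|\to0$, and (F2) gives the norm bound and the first two limits. Condition also on $\tilde B_{\mathcal{JJ}}$, whose norm is bounded whp. For a unit vector $x$, the coordinates of $\sqrt n\tilde B_{\mathcal{JI}}x$ are independent, centered and uniformly sub-Gaussian, with variance $\sigma^2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\mathbb P\big(|x'\tilde B_{\mathcal{IJ}}\Psi\tilde B_{\mathcal{JI}}x-\sigma^2n^{-1}\operatorname{tr}\Psi|>\eta\big)\le2e^{-c_\eta n}.$$
A union bound over a $1/4$-net of size $9^{|\mathcal I|}=e^{o(n)}$ proves the third limit. The fourth follows from $\mathbb E\|\tilde B_{\mathcal{IJ}}\Psi F_{\mathcal J}\|_F^2\le C|\mathcal I|/n$. ∎

### A.3 Counting eigenvalues

Let $\mathcal N(\lambda)=\#\{l:|\check\lambda_l|>\lambda\}$ and $\nu(\lambda)=n_+(T-\phi_\lambda(R))$.

**Lemma 9.** *Assume (A1)–(A2). If $\lambda<2\sigma$, then $\mathcal N(\lambda)\to\infty$. If $\lambda-\eta>2\sigma$ with $\eta>0$, and $b=b(\lambda)$ is none of the $|\beta_l|$, then whp*
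$$2\nu(\lambda+\eta)\le\mathcal N(\lambda)-\#\{l:|\beta_l|>b\}\le2\nu(\lambda-\eta).$$

*Proof.* Up to rank $K$, the $\mathcal{JJ}$ block of $Y-\lambda\Delta$ is $B_{\mathcal{JJ}}-\lambda I+o(1)$. So Lemma 8 gives the first claim.

For the second, consider
$$\mathcal M=\begin{pmatrix}T+B-\lambda\Delta&F\\F'&-\Sigma^{-1}\end{pmatrix}.$$
Eliminating the last block gives $n_+(\mathcal M)=n_+(Y-\lambda\Delta)+\#\{l:\beta_l<0\}$.

Now eliminate the $\mathcal{JJ}$ block instead. It is negative definite whp. Put
$$G=(\lambda\Delta_{\mathcal{JJ}}-B_{\mathcal{JJ}})^{-1}=(\lambda I-B_{\mathcal{JJ}})^{-1}+o(1).$$
The semicircle integral of $(\lambda-x)^{-1}$ is $1/b$. By Lemma 8, the Schur complement is
$$\begin{pmatrix}T_{\mathcal{II}}-\lambda\Delta_{\mathcal{II}}+(\sigma^2/b)I&0\\0&b^{-1}I-\Sigma^{-1}\end{pmatrix}+o(1).\tag{A.1}$$
The second block has eigenvalues bounded away from zero, and $\#\{\beta_l<0\}+\#\{\beta_l>b\}$ of them are positive. By Lemma 7 and (3.1), the first block plus any $o(1)$ term lies between the restrictions to $\mathcal I$ of $T-\phi_{\lambda+\eta}(R)$ and $T-\phi_{\lambda-\eta}(R)$. Hence
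$$\nu(\lambda+\eta)\le n_+(Y-\lambda\Delta)-\#\{l:\beta_l>b\}\le\nu(\lambda-\eta).$$
Apply the same argument to $-Y$ and add the two bounds. The function $\nu$ is unchanged, because on a forest $-T$ is conjugate to $T$ by a diagonal sign matrix. ∎

The next lemma produces stars and needs no moments. Fix $0<\eta\le1/10$. *Mark* the pairs with $w<|W_{ij}|\le(1+\eta)w$, where $w=w_n$, and let $q$ be the probability of a mark. Let $X$ count the components of the marked graph that are stars with $k$ edges.

**Lemma 10.** *Let the $W_{ij}$ be i.i.d. copies of $\xi$, with $nq=O(1)$ and $1\le k\le\log n$.*

*(a) We have $\mathbb EX=n^{k+1}q^ke^{O(k)}/k!$. If $\mathbb EX\to\infty$, then $X\to\infty$. If $\mathbb EX$ is bounded away from zero, so is $\mathbb P(X>0)$.*

*(b) Suppose $n\,\mathbb E\min\{\xi^2/(\eta w)^2,1\}\le\eta^2/2$ and $k^2\mathbb P(|\xi|>w/k^2)\to0$. Given $X>0$, with probability at least $1-2\eta-o(1)$,*
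$$\rho(N^W)\ge(1-3\eta)k^{1/4}-1/k.$$

*Proof.* The mean is a direct count. Distinct components are disjoint, so $\mathbb EX(X-1)\le(1-q)^{-(k+1)^2}(\mathbb EX)^2$. The second moment method gives (a).

For (b), condition on the marked graph and select one star. The unmarked entries are independent, and conditioning increases their probabilities by a factor of at most 2. Call a node of the star *quiet* if its unmarked entries have sum of squares at most $\eta^2w^2$. Each node fails to be quiet with probability at most $\eta^2$. So, with the stated probability, the center and at least $(1-\eta)k$ leaves are quiet, and all entries between leaves have magnitude at most $w/k^2$.

Let $y$ equal $k^{1/4}$ at the center, the sign of the edge at each quiet leaf, and zero elsewhere. Then
$$y'Wy\ge\big(2(1-\eta)k^{5/4}-1\big)w,\qquad\sum_j\|W_j\|y_j^2\le2(1+2\eta)kw.$$
By (2.1), the ratio of the two left sides is at most $\rho(N^W)$. ∎

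We also need the following observation. If $t^\alpha\mathbb P(|\xi|>t)\not\to0$, then for all $x,\eta>0$,
$$\limsup_n\,n^{\alpha/2}\,\mathbb P\big(\sqrt{xn}<|\xi|\le(1+\eta)\sqrt{xn}\big)>0.\tag{A.2}$$
Otherwise, taking $n=\lfloor t^2/x\rfloor$ gives $\mathbb P(t<|\xi|\le(1+\eta/2)t)=o(t^{-\alpha})$. Summing along a geometric progression then contradicts the assumption.

**Lemma 11.** *Assume (A1).*

*(a) If $t^{2+2/(k+1)}\mathbb P(|\xi|>t)\to0$ with $k\ge0$, and $\lambda>\rho_k$, then $\nu(\lambda)=0$ whp.*

*(b) Let $2\sigma\le\lambda<\rho_k$. If $t^{2+2/k}\mathbb P(|\xi|>t)\not\to0$, then $\limsup_n\mathbb P(\nu(\lambda)\ge1)>0$. If $\xi$ has tail index below $2+2/k$, then $\nu(\lambda)\to\infty$.*

*Proof.* (a) Take $\eta=(\lambda-\rho_k)/k_0$, and let $T^\eta$ keep the entries of $T$ with magnitude above $\eta$. The expected number of its subtrees with $k+1$ edges is at most $Cn^{k+2}\mathbb P(|\xi|>\eta\sqrt n)^{k+1}\to0$. So whp its components have at most $k$ edges. Also $\|T-T^\eta\|\le k_0\eta$. Lemma 1, monotonicity in $x$, and (3.1) give
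$$T\preceq\phi_{\rho_k}(R)+k_0\eta I\preceq\phi_\lambda(R).$$

(b) Choose $x>0$ with $kx>\phi_\lambda(kx)\phi_\lambda(x)$. For small $\eta$, every star whose $k$ weights have magnitudes in $(\sqrt x,(1+\eta)\sqrt x]$ violates $T\preceq\phi_\lambda(R)$. Apply Lemma 10(a) with $w=\sqrt{xn}$.

Under the first hypothesis, (A.2) bounds $\mathbb EX$ away from zero along a subsequence. Under the second, $q=n^{-\alpha/2+o(1)}$, where $\alpha$ is the tail index, and so $\mathbb EX\to\infty$. Given the marked graph, select any bounded number of the stars. The probability that an unmarked heavy pair touches one of them is $O(n^{-\delta/4})$. Thus whp they are components of $T$, and each contributes to $\nu(\lambda)$. ∎

### A.4 Proof of Theorem 4

(a) Under the tail condition, use Lemma 11(a) with $k=k_*-1$, for which $\rho_k=2\sigma$. Lemma 9 gives $\mathcal N(\lambda)=K_0$ whp for $\lambda$ slightly above $2\sigma$, and $\mathcal N(\lambda)\to\infty$ for $\lambda<2\sigma$.

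If the condition fails, use Lemma 11(b) with $k=k_*$. For some fixed $\lambda>2\sigma$, we get $\mathcal N(\lambda)>K_0$ with probability bounded below along a subsequence.

(b) By Lemmas 9 and 11, $\mathcal N(\lambda)\to\infty$ for $\lambda<\rho_k$. For all but finitely many $\lambda>\rho_k$, whp $\mathcal N(\lambda)=\#\{l:|\beta_l|>b(\lambda)\}$. These two facts give the limits.

(c) First suppose $|\check\lambda_l|\to\infty$. By (2.1) and Lemma 7, $v_l=Nv_l/\check\lambda_l$ is within $o(1)$ of the range of $HF$. Hence $\|F'v_l\|\to1$.

Otherwise $|\check\lambda_l|\to\lambda>2\sigma$; put $b=b(\lambda)$. We treat $\check\lambda_l>0$, since the other sign follows by using $-Y$. Write $v_l\propto H\Delta y$ with $Yy=\check\lambda_l\Delta y$, and put $a=\Sigma F'y$. Then $(y,a)$ is in the kernel of $\mathcal M$ evaluated at $\check\lambda_l$, and
$$y_{\mathcal J}=G(B_{\mathcal{JI}}y_{\mathcal I}+F_{\mathcal J}a).$$
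We may therefore normalize so that $\|y_{\mathcal I}\|^2+\|a\|^2=1$. The computation of (A.1) gives
$$\big(T_{\mathcal{II}}-\check\lambda_l\Delta_{\mathcal{II}}+(\sigma^2/b)I\big)y_{\mathcal I}=o(1),\qquad(b^{-1}I-\Sigma^{-1})a=o(1).\tag{A.3}$$

*Case $l>K_1$.* Here $b=b_k$, so the second equation gives $a\to0$. Thus $F'y=\Sigma^{-1}a\to0$ and $\|y_{\mathcal I}\|\to1$. Lemmas 7 and 8 give $\|F-\Delta^{-1}H^{-1}F\|\to0$ and $\|H\Delta y\|\ge1-o(1)$. Therefore
$$\|F'v_l\|\le\|F'y\|/\|H\Delta y\|+\|F-\Delta^{-1}H^{-1}F\|\to0.$$

*Case $l\le K_1$.* Here $\lambda>\rho_k$. The matrix $\check\lambda_lI-(T_{\mathcal{II}}+(\sigma^2/b)I)\Delta_{\mathcal{II}}^{-1}$ is block diagonal, with blocks of bounded size and bounded entries. It is similar to a symmetric matrix, whose eigenvalues are at least $c$ by Lemma 11(a) and (3.1). By Cramer's rule its inverse is bounded.

The first equation in (A.3) now gives $\Delta_{\mathcal{II}}y_{\mathcal I}\to0$. Hence $\|a\|\to1$, $H\Delta y=y+o(1)$, and $y_{\mathcal J}=GF_{\mathcal J}a+o(1)$. The semicircle integral of $(\lambda-x)^{-2}$ is $(b^2-\sigma^2)^{-1}$. So Lemma 8 gives $\|y\|^2\to(b^2-\sigma^2)^{-1}$ and $\|F'y\|^2\to b^{-2}$. Their ratio proves the claim, since $b=|\beta_l|$. ∎

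### A.5 Proof of Theorem 3

**Parts (a) and (b).** Scale $\xi$ to have variance one. If $\xi$ has a finite $2+\delta$ moment for some $\delta>0$, apply Theorem 4 with $K=0$, together with Lemma 2. This covers (b).

In the remaining case of (a), the tail condition fails, and also $t^{2+2/100}\mathbb P(|\xi|>t)\not\to0$. Apply Lemma 10 with $k=100$, $\eta=1/10$ and $w=\sqrt{xn}$, where $x=2\eta^{-4}$. Its hypotheses follow from finite variance and (A.2). Along a subsequence, $\rho(N^W)>2.2$ with probability bounded away from zero.

**Part (c), upper bound.** Put $\ell=\log n$, $m=\ell/\log\ell$ and $L=(\log\ell)^{12}$. Write $W_{ij}=\epsilon_{ij}Q(U_{ij})$, with independent uniform signs $\epsilon_{ij}$, independent uniform $U_{ij}\in[0,1]$, and nonincreasing $Q\ge0$.

Let $p_{ij}=W_{ij}^2/\|W_j\|^2$, with value zero for a zero column. Then $\sum_ip_{ij}\le1$ and $|S_{ij}|=(p_{ij}p_{ji})^{1/4}$. Split $S=S_1+S_2+S_3$ according to whether $nU_{ij}$ lies in $[0,L]$, $(L,\ell^2]$ or $(\ell^2,n]$.

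*Step 1: the main term.* The matrix $S_1$ is supported on a graph $\mathcal G\sim G(n,L/n)$. For a nonnegative unit vector $x$, Cauchy–Schwarz gives
$$\sum_{i,j}|(S_1)_{ij}|x_ix_j\le\Big(\sum_{i\sim j}x_ix_j\Big)^{1/2}\Big(\sum_{i,j}\sqrt{p_{ij}p_{ji}}\,x_ix_j\Big)^{1/2}\le\rho(\mathcal G)^{1/2}.$$
The last step uses $2\sqrt{p_{ij}p_{ji}}\,x_ix_j\le p_{ij}x_j^2+p_{ji}x_i^2$.

Krivelevich and Sudakov (2003) proved that whp $\rho(G(n,p))=(1+o(1))\max\{\sqrt{d_{\max}},np\}$, where $d_{\max}$ is the maximum degree. Here a union bound gives $d_{\max}\le(1+o(1))m$. Hence $\|S_1\|\le(1+o(1))m^{1/4}$.

*Step 2: the remaining row norms.* Fix $i$, and for $j\ne i$ put $X_j=p_{ij}\mathbf 1\{nU_{ij}>L\}$. Let $\mathcal P_j$ be the event that column $j$ has fewer than $L/2$ pairs with $nU\le L$. With $t=L/10$, Chernoff's bound gives $\mathbb P(\mathcal P_j)\le e^{-t}$. Outside $\mathcal P_j$ we have $X_j\le2/L$.

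Exchangeability within the column gives $\mathbb EX_j\le1/(n-1)$ and $\mathbb EX_j\mathbf 1_{\mathcal P_j}\le e^{-t}/(n-1)$. Using $e^{tX}-1\le tXe^{tX}$, we obtain $\mathbb Ee^{tX_j}\le1+3t/(n-1)$.

Each independent variable affects at most two of the $X_j$. For such families, the generalized Hölder inequality of Finner (1992) gives
$$\mathbb E\,e^{(t/2)\sum_jX_j}\le\prod_j(\mathbb Ee^{tX_j})^{1/2}\le e^{3t/2}.$$
So whp $\sum_jX_j\le50\ell/L$ for every $i$. Since $\sum_j\sqrt{X_jp_{ji}}\le(\sum_jX_j)^{1/2}$, every row of $S_2$ and $S_3$ has norm at most
$$s=(50\ell/L)^{1/4}=O\big(\ell^{1/4}(\log\ell)^{-3}\big).$$

*Step 3: using the signs.* Let $\mathcal G'$ be the graph of pairs with $nU\le\ell^2$. By Chernoff and union bounds, whp its degrees lie in $[\ell^2/2,2\ell^2]$, and every set of $r\le\ell$ nodes spans at most $2r$ edges. Condition on $U$ with these properties and the bound of Step 2. The entries of $S_3$ have magnitude at most $\sqrt2/\ell$, so (F1) gives $\|S_3\|\le4s+1$ whp.

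For $S_2$ we follow the method of Bilu and Linial (2006). We claim that whp, for all disjoint node sets $\mathcal A,\mathcal B$,
$$|\mathbf 1_{\mathcal A}'S_2\mathbf 1_{\mathcal B}|\le5s\sqrt{|\mathcal A||\mathcal B|\log\ell}.\tag{A.4}$$
By summing over components and using Cauchy–Schwarz, we may assume that $\mathcal A\cup\mathcal B$ is connected in $\mathcal G'$. Let $r$ be its size.

If $r\le\ell$, the induced graph is 4-degenerate. So the restriction of $S_2$ has the form $O+O'$, where $O$ has at most four nonzero entries per column and row norms at most $s$. Cauchy–Schwarz gives $\|O\|\le2s$, which implies (A.4).

If $r>\ell$, there are at most $n(2e\ell^2)^r2^r\le e^{4r\log\ell}$ choices of $(\mathcal A,\mathcal B)$. For each choice, the squared coefficients of the signs sum to at most $s^2\min(|\mathcal A|,|\mathcal B|)\le2s^2|\mathcal A||\mathcal B|/r$. By Hoeffding's inequality, (A.4) fails with probability at most $2e^{-6r\log\ell}$. A union bound proves the claim.

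Lemma 3.3 of Bilu and Linial (2006) concerns a symmetric matrix with zero diagonal and absolute row sums at most $d$. It states that if the bilinear form on all disjoint sets is at most $a\sqrt{|\mathcal A||\mathcal B|}$ in magnitude, with $a\le d$, then the norm is $O(a(1+\log(d/a)))$. Taking $d=2\ell^2$ gives $\|S_2\|=O(s(\log\ell)^{3/2})=o(m^{1/4})$. The upper bound follows.

**Part (c), lower bound.** Fix a small $\eta$, and choose $w$ so that $n\mathbb P(|\xi|>w)\to\kappa>0$. By Karamata's theorem,
$$n\,\mathbb E\min\{\xi^2/w^2,1\}\to2\kappa/(2-\alpha).$$
So the first hypothesis of Lemma 10(b) holds when $\kappa$ is small. Take $k=\lfloor(1-\eta)m\rfloor$. Potter's bounds give the second hypothesis. Since $nq$ has a positive limit, $\mathbb EX=n^{\eta+o(1)}$. Apply Lemma 10 and let $\eta\downarrow0$. ∎

### A.6 Proofs of Theorem 5 and Proposition 6

*Proof of Theorem 5.* Put $g=\sqrt n$ under (B1). Under (B2), put $g=\sqrt{np_n}$ and redefine $Y=A/g$, which leaves $N$ unchanged.

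In this proof, let $F$ consist of the normalized columns of $\Theta Z$. Then $Y=F\Gamma F'+E$, where $F\Gamma F'$ is the rescaled population matrix. All entries of $\Gamma$ are of order $g$, and its least singular value is $s_n$. Whp, for all $\tau$,
$$c\le h_i\le1,\qquad\Delta\succeq cI,\qquad F'\Delta^{-1}F\succeq cI,\qquad\|E\Delta^{-1}\|\le C.$$
Under (B1) this follows from Lemma 7. Under (B2) it follows from Chernoff's bound for the degrees and from $\|A-\mathbb EA\|\le C\sqrt{np_n}$ (Lei and Rinaldo, 2015, Theorem 5.2).

Now $\|\Delta^{-1/2}E\Delta^{-1/2}\|=\rho(E\Delta^{-1})\le C$. Weyl's inequality, applied to $S$, gives $|\check\lambda_K|\ge cs_n$. With $V=[v_1,\dots,v_K]$ and $J=F'\Delta^{-1}H^{-1}V$,
$$\check X=NV=HF\Gamma J+\mathcal E,\qquad\|\mathcal E\|_F\le C.\tag{A.5}$$

We next show that $J$ is well conditioned. Dividing the columns of (A.5) by the eigenvalues gives $V=HFM+O(1/s_n)$, where $M$ is $K\times K$ with columns of norm of order one. By orthogonality of the eigenvectors of $S$, the matrix
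$$V'H^{-2}\Delta^{-1}V=M'(F'\Delta^{-1}F)M+O(1/s_n)$$
is diagonal, and its diagonal entries are at least $c$. So all singular values of $M$ are of order one. The same holds for $J=(F'\Delta^{-1}F)M+O(1/s_n)$.

For a node in community $a$, the corresponding row of $HF\Gamma J$ has norm of order $g/\sqrt n$. Its direction is $x_a=e_a'\Gamma J/\|e_a'\Gamma J\|$, and distinct directions are at least $cs_n/g$ apart. By (A.5), the normalized rows of $\check X$ are within total squared distance $Cn/g^2$ of their directions. Comparing k-means costs gives the same bound for the centers assigned to the nodes.

Hence at most $Cn/s_n^2=o(n)$ nodes have a center at least half the minimum separation away from their own direction. Every community contains some of the other nodes, and such nodes in different communities have different centers. There are only $K$ centers, so all these nodes are labeled correctly. ∎

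*Proof of Proposition 6.* We may assume $\varepsilon<2/\alpha-1/2$. The matrix in question is a multiple of $HYH$, with $H=I+o(1)$. Put $r_n=n^{2/\alpha-1/2-\varepsilon/2}$.

The number of entries of $T$ with magnitude above $r_n$ diverges. Since the components of $T$ have bounded size, so does the number of its singular values above $r_n$. As $Y-T-B$ has rank $K$, the $l$-th leading eigenvalue $\lambda$ of $HYH$ satisfies $|\lambda|\ge cr_n$ whp.

For $2\le j\le K$, the bound $\mathbb E\|Wf_j\|^2\le n$ gives $\|Yf_j\|=o(r_n)$. The identity $\lambda u_l'H^{-1}f_j=u_l'HYf_j$ then gives $u_l'f_j\to0$.

Finally, $\max|W_{ij}|=o(n)$, so $HYH=\mu n^{-1/2}\mathbf 1\mathbf 1'+o(\sqrt n)$. Thus $u_1=\pm f_1+o(1)$, and orthogonality gives $u_l'f_1\to0$. ∎
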